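# Secret Sharing and Symmetric Private Information Retrieval beyond Linearity: Classical Equivalence and Quantum Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi and Song showed that linear protocols for quantum secret sharing (SS) and for quantum symmetric private information retrieval (SPIR) obey the same security condition. This paper asks what remains of that correspondence without linearity. We keep their model: secrets and queries are classical, security is perfect, there are at least two files, and upload is not counted in the rate.

First, every classical SS protocol converts into a SPIR protocol with the same access structure and share sizes, so the two classical capacities always coincide. The conversion also covers quantum protocols that apply Weyl operators to a stabilizer state through an arbitrary encoder. For some access structure, the resulting classical and entanglement-assisted protocols outperform all linear ones in their respective settings.

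Second, we determine the quantum SS and SPIR capacities of every threshold access structure, and they coincide.

Third, the correspondence fails for general quantum protocols. For some access structure, quantum SS has strictly larger capacity than quantum SPIR, even when only the latter may use prior entanglement with the user.

## I. Introduction

Secret sharing and private information retrieval both protect information by dividing it among several parties. In SS, a dealer distributes shares so that qualified sets of players recover a secret and forbidden sets learn nothing. In SPIR, a user retrieves one file from replicated servers. The answers of a qualified set reveal that file, a forbidden set cannot tell which file was requested, and the user learns nothing about the other files.

In the classical case, Song and Hayashi [2] converted every SPIR protocol into an SS protocol. They obtained the opposite conversion only for linear protocols, and pointed out the difficulty of achieving user secrecy without algebraic structure.

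Hayashi and Song [1] extended this theory to the classical-quantum (CQ) setting, where shares and answers are quantum, and to the entanglement-assisted (EA) setting, where the receiver also holds prior entanglement. They showed that a linear quantum SS protocol is secure exactly when an associated classical protocol is secure, and exactly when an associated SPIR protocol is secure [1, Theorems 1, 5, 6 and Corollary 7]. Again, only the direction from SPIR to SS was proved without linearity [1, Theorem 10].

This paper answers whether the other direction needs linearity. **Classically it holds for all protocols. In the quantum settings it holds for a class much larger than the linear one, but it fails in general, even at the level of capacity.**

The positive result uses randomly permuted tables of shares as queries. These tables are reminiscent of the one-time truth tables of secure computation [3].

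For threshold access structures, quantum retrieval rates were obtained in [1], [4], [5], and the CQ capacity was found in [6] when all servers respond. We prove a matching converse for all thresholds. It shows that the rates of [5, Theorem 1], without secure storage or eavesdroppers, are optimal. It uses weak monotonicity, as Yao and Jafar [7] did for a summation problem with erasures.

The negative result builds on the non-Shannon inequality of Makarychev, Makarychev, Romashchenko and Vereshchagin (MMRV) [8]. Kaced [9] showed that the dual of an entropy function can violate this inequality, and Csirmaz [10] applied that fact to classical SS with negligible errors. Recently, Fanizza [11] and Sun [12] used such duals to obtain quantum states that violate classical entropy inequalities. Our new ingredient is that *quantum SPIR still satisfies a form of the MMRV inequality*, because queries for two different files can be spliced together.

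**Table I. Comparison of results on the conversion from SS to SPIR**

| | Classical | Stabilizer state with Weyl encoding | General quantum |
|---|---|---|---|
| [2] | linear | not treated | not treated |
| [1] | linear | linear encoder | not treated |
| This paper | all protocols (Corollary 1) | every encoder (Theorem 2) | equal capacities for thresholds (Theorem 4), unequal in general (Theorem 5) |

Sections II and III fix the notation and models, and Section IV states the results. Section V constructs the conversion, and Section VI treats thresholds. Section VII derives the entropy inequality for SPIR, which Section VIII uses to prove two separations. Section IX concludes. The Appendix constructs the random variables behind the separations.

## II. Preliminaries

### A. Access structure

An access structure on a finite set $V$ is a pair $(\mathfrak A,\mathfrak B)$ of disjoint nonempty collections of subsets, where $\mathfrak A$ is monotone increasing and $\mathfrak B$ is monotone decreasing. As in [1], a subset may belong to neither collection. The dual structure is
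$$\mathfrak A^*=\{V\setminus B: B\in\mathfrak B\},\qquad \mathfrak B^*=\{V\setminus A:A\in\mathfrak A\}.$$
In the $(r,t,n)$-threshold structure on $[n]=\{1,\dots,n\}$, the sets of size at least $r$ form $\mathfrak A$, and those of size at most $t$ form $\mathfrak B$.

### B. Information quantities

All systems are finite-dimensional, and $H$ denotes the von Neumann entropy. We use strong subadditivity, the bound $|H(X|Y)|\le\log\dim X$, and the bound $H(X|Y)\ge0$ for classical $X$. We also use weak monotonicity,
$$H(XY)+H(XZ)\ge H(Y)+H(Z).\tag{1}$$

A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. Juxtaposition denotes union. We write $h(X|R)=h(XR)-h(R)$ and $I_h(X;Y|R)=h(X|R)-h(X|YR)$. Both quantities are nonnegative.

A polymatroid $h$ on $\bar V=V\cup\{M\}$ *realizes $(\mathfrak A,\mathfrak B)$ with sizes* $\sigma\in\mathbb R^V$ if
$$h(j)\le\sigma_j\ \ (j\in V),\qquad h(M|A)=0\ \ (A\in\mathfrak A),\qquad h(M|B)=1\ \ (B\in\mathfrak B).$$
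Given such an $h$, put $\sigma_M=1$ and $\sigma(S)=\sum_{j\in S}\sigma_j$. Its dual is
$$g(S)=\sigma(S)+h(\bar V\setminus S)-h(\bar V).$$
For disjoint $X,Y,R$, substitution gives
$$g(X|R)=\sigma(X)-h(X|\bar V\setminus XR),\qquad I_g(X;Y|R)=I_h(X;Y|\bar V\setminus XYR).\tag{2}$$
Hence $g$ is a polymatroid that realizes $(\mathfrak A^*,\mathfrak B^*)$ with sizes $\sigma$.

### C. Stabilizer formalism

Let the system $\mathcal D_j$ consist of $l_j$ qudits of prime-power dimension $q$. For $x=(x_1,\dots,x_n)$ with $x_j\in\mathbb F_q^{2l_j}$, let $\mathsf W(x)=\bigotimes_j\mathsf W(x_j)$ be the Weyl operator. Weyl operators commute up to the phase given by the symplectic form $\langle(a,b),(a',b')\rangle=\operatorname{tr}(a\cdot b'-a'\cdot b)$.

For a self-orthogonal subspace $L$, fix a joint eigenspace of $\{\mathsf W(\ell)\}_{\ell\in L}$. Let $|\Phi_L\rangle$ be maximally entangled between this eigenspace and a system $E$ of the same dimension. When $\dim L=\sum_jl_j$, the system $E$ is trivial. A subscript $S$ denotes restriction to the players in $S$.

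**Lemma 1.** The reduced states of $\mathsf W(x)|\Phi_L\rangle$ and $\mathsf W(x')|\Phi_L\rangle$ on $\mathcal D_SE$ are equal if $x_S-x'_S\in L_S$, and orthogonal otherwise.

*Proof.* The first reduced state depends only on $x_S$, and $\mathsf W(\ell)$ fixes $|\Phi_L\rangle$ up to a phase for $\ell\in L$. This proves the first case.

Otherwise, some $v\in L^\perp$ supported on $S$ satisfies $\langle v,x-x'\rangle\ne0$. Since $\mathsf W(v)$ preserves the eigenspace, there is a unitary $U$ on $E$ such that $\mathsf W(v)\otimes U$ fixes $|\Phi_L\rangle$. This operator acts only on $\mathcal D_SE$, and the two vectors are eigenvectors of it with different eigenvalues. ∎

## III. Our models

### A. Formulation of SS protocols

In an EASS protocol, the dealer shares a state with the end-user's system $E$. Given a secret $m\in[\mathsf m]$, where $\mathsf m\ge2$, the dealer applies a channel to its own part. This produces a state $\rho[m]$ on $\mathcal D_1\cdots\mathcal D_nE$, and player $j$ receives $\mathcal D_j$.

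**Definition 1.** The protocol is $(\mathfrak A,\mathfrak B)$-secure under the following conditions.

- **Correctness:** For $A\in\mathfrak A$, the reduced states of the $\rho[m]$ on $\mathcal D_AE$ are mutually orthogonal.
- **Secrecy:** For $B\in\mathfrak B$, their reduced states on $\mathcal D_BE$ are all equal.

The protocol is a CQSS protocol if $E$ is trivial. It is a classical SS (CSS) protocol if, in addition, the shares are classical.

### B. Formulation of SPIR protocols

Every server stores the files $\vec m\in[\mathsf m]^{\mathsf f}$, where $\mathsf f\ge2$. The user wants $m_k$.

**Protocol 1 (EASPIR).**

- **STEP 1: Preparation.** Server $j$ holds $\mathcal D'_j$ and the user holds $E$. Their joint state $\tau$ is independent of $\vec m$ and $k$, and includes any shared randomness.
- **STEP 2: User's encoding.** Using private randomness, the user draws a classical query $\xi=(\xi_1,\dots,\xi_n)$ from a distribution $Q^{(k)}$ on a finite product set. Server $j$ receives $\xi_j$.
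- **STEP 3: Servers' encoding.** Server $j$ applies a channel $\mathcal D'_j\to\mathcal D_j$ determined by $(\vec m,\xi_j)$. The resulting state on $\mathcal D_1\cdots\mathcal D_nE$ is $\rho(\vec m,\xi)$.
- **STEP 4: Decoding.** The user measures $E$ and the received answers.

We call $\xi$ a *$k$-query* if it lies in the support of $Q^{(k)}$.

**Definition 2.** The protocol is $(\mathfrak A,\mathfrak B)$-secure under the following conditions.

- **Correctness:** For every $k$-query and $A\in\mathfrak A$, some measurement on $\mathcal D_AE$ always returns $m_k$.
- **User secrecy:** For $B\in\mathfrak B$, the distribution of $\xi_B$ is the same for all $k$.
- **Server secrecy:** For every $k$-query $\xi$, the state $\rho(\vec m,\xi)$ depends on $\vec m$ only through $m_k$.

CQSPIR is the case of trivial $E$, and CSPIR is the fully classical case. For both SS and SPIR, the rate is $\log\mathsf m/\sum_j\log\dim\mathcal D_j$. Each capacity, such as $C_{\rm CQSS}$, is the supremum of the rates of secure protocols.

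The state $\rho(\vec m,\xi)$ is defined for every tuple $\xi$, including tuples that the user never sends. Since the servers act locally, it has the following property.

**(L)** The reduced state of $\rho(\vec m,\xi)$ on $\mathcal D_SE$ depends on $\xi$ only through $\xi_S$.

**Proposition 1** (cf. [1, Theorem 10]). Let $\xi$ be a $1$-query of a secure SPIR protocol. Then $\rho[m]=\rho((m,m_2,\dots,m_{\mathsf f}),\xi)$, with the other files fixed, defines a secure SS protocol in the same setting.

*Proof.* Correctness is inherited. For $B\in\mathfrak B$, user secrecy gives a $2$-query $\xi'$ with $\xi'_B=\xi_B$. By (L) and server secrecy for $\xi'$, the state on $\mathcal D_BE$ does not depend on the first file. ∎

A *linear* CSS protocol has shares $Fm+GU$, where $F,G$ are matrices over a finite field and $U$ is uniform. A linear CSPIR protocol has answers $\xi\vec m+GU$, where the query $\xi$ is a matrix. The linear quantum protocols of [1] apply the Weyl operators of these vectors to $|\Phi_L\rangle$. With the other files set to zero, Proposition 1 preserves linearity.

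## IV. Main results

### A. Conversion without linearity

**Definition 3.** An EASS protocol is *locally generated* for $\mathfrak B$ if
$$\rho[m]=\sum_zp(z|m)\,(\Lambda_{1,z_1}\otimes\cdots\otimes\Lambda_{n,z_n}\otimes\mathrm{id}_E)(\tau).\tag{3}$$
Here $\tau$ is any state, each $\Lambda_{j,z_j}:\mathcal D_j'\to\mathcal D_j$ is any channel, and $z$ ranges over a finite product set. We require that $p(z_B|m)$ be independent of $m$ for every $B\in\mathfrak B$.

**Theorem 1.** Let an $(\mathfrak A,\mathfrak B)$-secure EASS protocol be locally generated. For every $\mathsf f\ge2$, there is an $(\mathfrak A,\mathfrak B)$-secure EASPIR protocol that uses only $\tau$ and randomness shared by the servers, and satisfies
$$\rho(\vec m,\xi)=\rho[m_k]\quad\text{for every $k$-query }\xi.\tag{4}$$
In particular, a locally generated CQSS protocol yields a CQSPIR protocol.

Every secure CSS protocol is locally generated, with $z_j$ equal to the $j$-th share. Together with Proposition 1, this gives the following.

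**Corollary 1.** Fix any access structure and $\mathsf f\ge2$. A secure CSS protocol with given secret and share sizes exists if and only if a secure CSPIR protocol with those file and answer sizes exists. In particular, $C_{\rm CSPIR}=C_{\rm CSS}$.

The next theorem extends the equivalences of [1] to arbitrary encoders.

**Theorem 2.** Let $L$ be self-orthogonal, and let $X(m)$ be an arbitrary random vector for each secret $m$. Let $\rho[m]$ be the average state of $\mathsf W(X(m))|\Phi_L\rangle$. For every $\mathsf f\ge2$, the following conditions are equivalent.

- **(A1)** The EASS protocol $\rho[m]$ is $(\mathfrak A,\mathfrak B)$-secure.
- **(A2)** The CSS protocol with shares $X(m)+\ell$, where $\ell$ is independent and uniform on $L$, is $(\mathfrak A,\mathfrak B)$-secure.
- **(A3)** Some $(\mathfrak A,\mathfrak B)$-secure EASPIR protocol using $|\Phi_L\rangle$ and shared randomness satisfies (4).

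When $E$ is trivial, these are statements about CQSS and CQSPIR.

For a linear encoder, (A2) is the span program condition of [1]. Nonlinear encoders can give strictly better rates.

**Theorem 3.** There is an access structure with the following property for every $\mathsf f\ge2$. The capacity $C_{\rm CSPIR}$ strictly exceeds the supremum of the rates of linear CSPIR protocols over all finite fields. Likewise, $C_{\rm EASPIR}$ strictly exceeds the supremum for linear EASPIR protocols.

### B. General quantum protocols

**Theorem 4.** For the $(r,t,n)$-threshold structure with $0\le t<r\le n$, and for every $\mathsf f\ge2$,
$$C_{\rm CQSS}=C_{\rm CQSPIR}=\frac{\max\{r-t,\ 2r-\max(2t,n)\}}n,\qquad C_{\rm EASS}=C_{\rm EASPIR}=\frac{2(r-t)}n.$$

**Theorem 5.** There is an access structure for which, for every $\mathsf f\ge2$,
$$C_{\rm CQSPIR}\le C_{\rm EASPIR}<C_{\rm CQSS}\le C_{\rm EASS}.$$

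Thus the hypothesis of local generation cannot be dropped from Theorem 1, even if we ask only to preserve the rate asymptotically.

## V. Conversion from SS protocol to SPIR protocol

### A. Proof of Theorem 1

The conditional distributions whose $B$-marginals do not depend on $m$, for all $B\in\mathfrak B$, form a polytope defined over $\mathbb Q$. Hence the distribution in (3) is a finite convex combination $p=\sum_i\lambda_ip_i$ of rational points of this polytope. Let $N$ be a common denominator. Choose maps $\zeta_i$ such that $\zeta_i(m,U)$ has distribution $p_i(\cdot|m)$ when $U$ is uniform on $[N]$.

**Protocol 2 (SPIR protocol converted from SS protocol).**

- **STEP 1: Preparation.** The parties share $\tau$. The servers also share an index $I$ with distribution $(\lambda_i)$ and an independent uniform $U\in[N]$.
- **STEP 2: User's encoding.** For every $i$ and every possible database $\vec a\in[\mathsf m]^{\mathsf f}$, the user draws an independent uniform permutation $\pi_{i,\vec a}$ of $[N]$. The user forms the table
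$$\xi(i,\vec a,u)=\zeta_i\big(a_k,\pi_{i,\vec a}(u)\big).$$
The query $\xi_j$ consists of the $j$-th components of all entries.
- **STEP 3: Servers' encoding.** Server $j$ reads $z_j=\xi_j(I,\vec m,U)$ and applies $\Lambda_{j,z_j}$.
- **STEP 4: Decoding.** The user applies the SS decoder.

Fix a $k$-query. Given $I=i$, the value $\pi_{i,\vec m}(U)$ is uniform. Therefore $z$ has distribution $\sum_i\lambda_ip_i(\cdot|m_k)=p(\cdot|m_k)$. This proves (4), which implies correctness and server secrecy.

Now let $B\in\mathfrak B$. For each $(i,\vec a)$, the servers in $B$ see a uniformly random ordering of the multiset $\{\zeta_i(a_k,u)_B\}_{u\in[N]}$. A value $z_B$ occurs in this multiset $Np_i(z_B|a_k)$ times, and this number does not depend on $a_k$. The orderings for different pairs $(i,\vec a)$ are independent. Hence the distribution of $\xi_B$ does not depend on $k$. ∎

**Remark 1.** The tables are exponentially long in the length of the database. However, one query serves files consisting of any number of blocks in $[\mathsf m]$, provided that STEP 1 is repeated independently for each block. The upload per block then tends to zero.

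**Remark 2.** Run a secure CSS protocol twice, and send each player's pair of shares by dense coding. This is a secure locally generated EASS protocol with the original share dimensions and secret size $\mathsf m^2$. By Theorem 1, there is a secure EASPIR protocol with the same parameters.

### B. Proof of Theorem 2

By Lemma 1, the reduced state of $\rho[m]$ on $\mathcal D_SE$ is a mixture of fixed orthogonal states indexed by the cosets of $L_S$. The weights form the distribution of $X(m)_S+L_S$. The distribution of $(X(m)+\ell)_S$ is the mixture, with the same weights, of the uniform distributions on those cosets. Hence (A1) and (A2) are equivalent.

Replacing $X(m)$ by $X(m)+\ell$ does not change $\rho[m]$. Under (A2), the protocol is therefore locally generated with $z=X(m)+\ell$, and Theorem 1 gives (A3). Finally, Proposition 1 shows that (A3) implies (A1). ∎

## VI. Threshold access structures: proof of Theorem 4

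By Proposition 1 and Theorem 1, it suffices to prove the upper bounds for SS and to attain them with locally generated protocols.

### A. Converse

Let the secret $M$ be uniform, and put $\delta=\frac1n\sum_j\log\dim\mathcal D_j$.

In the EA setting, choose $B\subset A$ with $|B|=t$ and $|A|=r$, such that $A\setminus B$ holds the $r-t$ smallest shares. The standard dimension bound gives
$$\log\mathsf m=I(M;\mathcal D_{A\setminus B}|\mathcal D_BE)\le2(r-t)\delta.\tag{5}$$
This also applies to CQSS.

In the CQ setting, let $\alpha_i$ and $\beta_i$ be the averages of $H(\mathcal D_S)$ and $H(\mathcal D_S|M)$ over the sets $S$ of size $i$. Averaging the dimension bound shows that consecutive terms of either sequence differ by at most $\delta$.

Put $u=\min(t,n-r)$. Apply (1) to each $\rho[m]$, with disjoint sets $X,Y,Z$ of sizes $r-u,u,u$. Such sets exist because $r+u\le n$. Averaging over them and over $m$ gives $\beta_r\ge\beta_u$.

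Security gives $\alpha_r-\beta_r=\log\mathsf m$ and $\alpha_t=\beta_t$. Therefore
$$\log\mathsf m=(\alpha_r-\alpha_t)+(\beta_t-\beta_r)\le(r-t)\delta+(t-u)\delta=\max(r-t,2r-n)\,\delta.\tag{6}$$
The smaller of the bounds (5) and (6) is the claimed CQ bound.

### B. Achievability

These rates are known [1], [4], [5]. We include a Reed–Solomon construction for completeness.

For $q\ge n$, let $R_0\subset\cdots\subset R_n=\mathbb F_q^n$ be Reed–Solomon codes with $\dim R_i=i$. The codes $R'_i=R_{n-i}^\perp$ form another increasing chain of MDS codes. Given $t\le t_1,t_2\le r$, let the secret be a coset of $R_{t_1}\times R'_{t_2}$ in $R_r\times R'_r$. Let $X(m)$ be uniform on that coset, with player $j$ holding the $j$-th coordinate of both factors.

Any $r$ players determine $X(m)$, while any $t$ players see uniform symbols. Thus (A2) holds for every self-orthogonal $L\subset R_{t_1}\times R'_{t_2}$, and the quantum rate is $(2r-t_1-t_2)/n$.

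- In the EA setting, take $L=0$ and $t_1=t_2=t$.
- In the CQ setting with $r+t>n$, we have $r>n/2$. Take $L=R_{\lceil n/2\rceil}\times R'_{\lfloor n/2\rfloor}$, which is self-orthogonal of dimension $n$. Take $t_1=\max(t,\lceil n/2\rceil)$ and $t_2=\max(t,\lfloor n/2\rfloor)$, so that $t_1+t_2=\max(2t,n)$.
- In the CQ setting with $r+t\le n$, the classical coset scheme for $R_r/R_t$ has rate $(r-t)/n$. ∎

## VII. Entropy inequality for quantum SPIR protocols

Let $a,b,c,d$ be distinct elements of $V$, and let $Z,T$ be disjoint subsets of the remaining elements. Define $\Psi=\Psi_1+\Psi_2$ by
$$\begin{aligned}
\Psi_1(h)&=I_h(a;b|cT)+I_h(a;b|dT)+I_h(c;d|T)-I_h(a;b|T),\\
\Psi_2(h)&=I_h(a;b|ZT)+I_h(a;Z|bT)+I_h(b;Z|aT)+3h(Z|abT)-3.
\end{aligned}$$
Note that $\Psi_1$ does not involve $Z$, and $\Psi_2$ does not involve $c$ or $d$.

**Lemma 2.** If a polymatroid satisfies $h(Z|abcdT)\ge1$, then $\Psi(h)\ge0$.

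*Proof.* We use the known identity behind the MMRV inequality [8], [10], which is checked by expanding both sides:
$$\begin{aligned}
\Psi(h)+3-3h(Z|abcdT)={}&I_h(c;d|ZT)+I_h(a;b|cZT)+I_h(a;b|dZT)\\
&+I_h(Z;c|aT)+I_h(Z;c|bT)+I_h(Z;d|aT)+I_h(Z;d|bT)\\
&+I_h(Z;ab|cdT)+I_h(Z;c|abdT)+I_h(Z;d|abcT).
\end{aligned}$$
Every term on the right is nonnegative. ∎

The next lemma allows a set $J$ of additional servers that always respond and always collude.

**Lemma 3.** Let $(\mathfrak A',\mathfrak B')$ be an access structure on $V$ with $abT\in\mathfrak B'$ and $abTZ\in\mathfrak A'$. Consider an $(\mathfrak A,\mathfrak B)$-secure EASPIR protocol whose server set contains the disjoint union of $V$ and $J$. Assume that $SJ\in\mathfrak A$ for all $S\in\mathfrak A'$, and that $SJ\in\mathfrak B$ for all $S\in\mathfrak B'$. Then some polymatroid $h$ with $\Psi(h)\ge0$ realizes $(\mathfrak A',\mathfrak B')$ with sizes
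$$\sigma_j=\frac{2\log\dim\mathcal D_j}{\log\mathsf m}.$$

*Proof.* Take logarithms to base $\mathsf m$, and let the files $M_1,\dots,M_{\mathsf f}$ be independent and uniform. For any tuple $\xi$, consider the joint state of the files and $\rho(\vec M,\xi)$. For $S\subset V$ and $F\subset\{M_1,M_2\}$, define
$$h_\xi(SF)=H(\mathcal D_SF\,|\,\mathcal D_JE)+\sum_{j\in S}\log\dim\mathcal D_j .$$
The entropy bounds of Section II-B show that $h_\xi$ is a polymatroid with $h_\xi(j)\le\sigma_j$. By (L), the value $h_\xi(SF)$ depends only on $\xi_{SJ}$.

Let $\xi$ be a $1$-query. Correctness gives $h_\xi(M_1|S)=0$ for $S\in\mathfrak A'$. The proof of Proposition 1 gives $h_\xi(M_1|S)=1$ for $S\in\mathfrak B'$. So $h_\xi$ realizes $(\mathfrak A',\mathfrak B')$ with $M=M_1$. The same holds for $2$-queries with $M=M_2$. Let $h^{(1)}$ and $h^{(2)}$ be the averages of these polymatroids on $\bar V$ under $Q^{(1)}$ and $Q^{(2)}$.

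Since $abTJ\in\mathfrak B$, user secrecy lets us couple $\xi\sim Q^{(1)}$ and $\xi'\sim Q^{(2)}$ so that they always agree on $abTJ$. Let $\eta$ be the spliced tuple that equals $\xi$ on $Z$ and equals $\xi'$ elsewhere. Then $\eta$ agrees with $\xi$ on $abTZJ$, and with $\xi'$ on $abcdTJ$. Hence
$$\Psi_1(h_\eta)=\Psi_1(h_{\xi'}),\qquad\Psi_2(h_\eta)=\Psi_2(h_\xi).$$

Correctness for $\xi$ gives $h_\eta(M_1|abTZ)=0$. Server secrecy for $\xi'$ gives $h_\eta(M_1|abcdT)=1$. Consequently,
$$h_\eta(Z|abcdT)\ge I_{h_\eta}(Z;M_1|abcdT)=1.$$
Lemma 2 now yields $\Psi_1(h_{\xi'})+\Psi_2(h_\xi)\ge0$.

Averaging gives $\Psi_1(h^{(2)})+\Psi_2(h^{(1)})\ge0$. Exchanging the two files gives $\Psi_1(h^{(1)})+\Psi_2(h^{(2)})\ge0$. Therefore $h=(h^{(1)}+h^{(2)})/2$ has the required properties. ∎

## VIII. Proofs of Theorems 3 and 5

### A. A rigid classical protocol

We start with random variables whose dual entropy function violates the MMRV inequality, as in [9]. To obtain perfect security, we need the additional exact properties (B1) and (B2).

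**Lemma 4.** There are finite random variables $a,b,c,d,z,s$ with the following properties.

- **(B1)** Each of $a,b,c,d,z$ is uniform on its support. So is the tuple $(F,s)$ for every $F\subset\{a,b,c,d,z\}$.
- **(B2)** The variable $s$ is independent of $(c,d)$ and is a function of $(c,d,z)$. Moreover, $H(z)=H(s)+H(z|cds)$.
- **(B3)** The following quantity equals $\log(8/9)$, and so is negative:
$$\begin{aligned}\Delta={}&I(a;b|dzs)+I(a;b|czs)+I(c;d|abzs)-I(a;b|cdzs)\\&+I(a;b|cds)+I(a;z|cds)+I(b;z|cds).\end{aligned}$$

The Appendix proves this lemma.

Condition (B1) lists $5+32=37$ variables, including $s$ itself. For each such variable $i$, label its support by $\mathbb Z_{\nu_i}$, and let $x_i$ be its label. Let $\mathsf m_0$ be a common multiple of the $\nu_i$. Let $M$ be uniform on $\{0,\dots,\mathsf m_0-1\}$ and independent of all the $x_i$. For each $i$, introduce three players with shares
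$$x_i,\qquad u_i=(M+x_i)\bmod\nu_i,\qquad v_i=\lfloor M/\nu_i\rfloor .$$
We name the players after their shares, and abbreviate $x_a,\dots,x_z$ to $a,\dots,z$.

Let $V$ be the set of these 111 players. Let $\mathfrak A_0$ consist of the sets that determine $M$, and let $\mathfrak B_0$ consist of the sets that are independent of $M$. Write $\kappa_j$ for the alphabet size of player $j$. In this subsection logarithms have base $\mathsf m_0$, and we put $\sigma^0_j=\log\kappa_j$. Then
$$\sigma^0_{x_i}=\sigma^0_{u_i}=H(x_i),\qquad\sigma^0_{v_i}=1-H(x_i).$$

Set
$$Z=\{z,v_s\},\qquad K=\{u_s,M\},\qquad T=\bar V\setminus abcdZK.$$
By (B2), we have $cdZu_s\in\mathfrak A_0$ and $cdu_s\in\mathfrak B_0$. Taking complements in $V$ gives
$$abT\in\mathfrak B_0^*,\qquad abTZ\in\mathfrak A_0^*.\tag{7}$$

The next lemma shows that the access structure and the sizes force the relevant entropies. Chan and Grant [13] used a similar idea for network codes.

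**Lemma 5.** If $g$ realizes $(\mathfrak A_0,\mathfrak B_0)$ with sizes $\sigma^0$, then
$$g(FK)=g(Fv_sK)=H(F,s)+1\quad\text{for every }F\subset\{a,b,c,d,z\}.$$

*Proof.* Fix $i$ and omit it from the notation. Since $\{u\}\in\mathfrak B_0$ and $xuv\in\mathfrak A_0$,
$$g(u)+1=g(uM)\le g(xuvM)=g(xuv)\le g(u)+g(x)+g(v)\le g(u)+1.$$
All of these relations are therefore equalities. The same argument applies with $x$ and $u$ exchanged. Thus
$$g(x)=H(x),\qquad g(xv|uM)=0,\qquad g(uv|xM)=0.\tag{8}$$

Suppose that a set $S$ of $x$-players determines the random variable $x$. Then $Suv\in\mathfrak A_0$ and $Sx\in\mathfrak B_0$. By (8),
$$g(Sx)+1=g(SxM)\le g(SxuvM)=g(SuvM)=g(Suv)\le g(S)+1.$$
Hence $g(x|S)=0$.

The shares $Fx_s$ and the single share $x_{(F,s)}$ determine each other. It follows that $g(Fx_s)=g(x_{(F,s)})=H(F,s)$. Finally, (8) for $i=s$ gives
$$g(FK)=g(Fv_sK)=g(Fx_su_sv_sM)=g(Fx_sM)=g(Fx_s)+1.\qquad∎$$

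Let $\mathcal P$ be the set of all $\sigma\in\mathbb R^V$ for which some polymatroid $h$ with $\Psi(h)\ge0$ realizes $(\mathfrak A_0^*,\mathfrak B_0^*)$ with sizes $\sigma$.

**Lemma 6.** For every $\gamma\ge0$, there are positive odd integers $w_j$ and a number $\lambda$ such that
$$\gamma+w\cdot\sigma^0<\lambda\le w\cdot\sigma\qquad\text{for all }\sigma\in\mathcal P.\tag{9}$$

*Proof.* We first show that $\sigma^0\notin\mathcal P$. Suppose that $h$ realizes $(\mathfrak A_0^*,\mathfrak B_0^*)$ with sizes $\sigma^0$. Its dual $g$ satisfies the hypothesis of Lemma 5. By (2), Lemma 5 and (B2),
$$h(Z|abT)=\sigma^0(Z)-g(Z|cdK)=H(z)+1-H(s)-H(z|cds)=1.$$
Applying (2) to the other terms of $\Psi$ gives
$$\begin{aligned}\Psi(h)={}&I_g(a;b|dZK)+I_g(a;b|cZK)+I_g(c;d|abZK)-I_g(a;b|cdZK)\\&+I_g(a;b|cdK)+I_g(a;Z|cdK)+I_g(b;Z|cdK).\end{aligned}$$
By Lemma 5, this equals $\Delta<0$. Hence $\sigma^0\notin\mathcal P$.

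The set $\mathcal P$ is a projection of a polyhedron, so it is closed and convex. It lies in the nonnegative orthant and is closed under increasing coordinates. Strict separation therefore gives a vector $w'\ge0$ and a number $\lambda'$ with $w'\cdot\sigma^0<\lambda'\le w'\cdot\sigma$ on $\mathcal P$.

For $N>0$, put $\lambda=N\lambda'$ and choose an odd integer $w_j\in[Nw'_j,Nw'_j+2]$. The right inequality in (9) holds for every $N$, and the left one holds for large $N$. ∎

### B. Quantum protocol for the dual structure

The next lemma is an SS form of the duality construction that is used for entropies in [11], [12].

**Lemma 7.** There are states $\omega[m]$, for $m\in\mathbb Z_{\mathsf m_0}$, on classical registers $\theta_j\in\mathbb Z_{\kappa_j}$ and one quantum register $E_0$, with the following property. Their reductions to $\theta_SE_0$ are mutually orthogonal for $S\in\mathfrak A_0^*$, and all equal for $S\in\mathfrak B_0^*$.

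*Proof.* Let $p(\mu,y)$ be the joint distribution of the secret and the shares in Section VIII-A. Choose $\theta$ uniformly, and prepare $E_0$ in the state
$$\sum_{\mu,y}\sqrt{p(\mu,y)}\,\exp\Big(2\pi\mathrm i\Big[\frac{m\mu}{\mathsf m_0}+\sum_{j\in V}\frac{\theta_jy_j}{\kappa_j}\Big]\Big)|\mu,y\rangle .$$

Put $R=V\setminus S$. The value $\theta_S$ is independent of $m$, and its holder can undo the corresponding phases. Averaging over $\theta_R$ makes $y_R$ classical, with distribution $p(y_R)$. Given $y_R$, the remaining state is
$$|\phi_m\rangle=\sum_{\mu,y_S}\sqrt{p(\mu,y_S|y_R)}\,e^{2\pi\mathrm im\mu/\mathsf m_0}|\mu,y_S\rangle,$$
and
$$\langle\phi_m|\phi_{m'}\rangle=\sum_\mu p(\mu|y_R)\,e^{2\pi\mathrm i(m'-m)\mu/\mathsf m_0}.$$
If $R\in\mathfrak B_0$, then $p(\cdot|y_R)$ is uniform, and this inner product vanishes for $m\ne m'$. If $R\in\mathfrak A_0$, then $p(\cdot|y_R)$ is a point mass, and the vectors differ only by phases. ∎

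### C. Proof of Theorem 5

Put $\kappa_0=(\dim E_0)^2\prod_{j\in V}\kappa_j$, and apply Lemma 6 with $\gamma=\log_{\mathsf m_0}\kappa_0$.

The players are a special player $0$ and, for each $j\in V$, a group of $w_j$ players. For a set $S$ of players, let $\operatorname{maj}(S)\subset V$ index the groups in which $S$ has a majority. Define
$$\mathfrak A=\{S:0\in S,\ \operatorname{maj}(S)\in\mathfrak A_0^*\},\qquad\mathfrak B=\{S:\operatorname{maj}(S)\in\mathfrak B_0^*\}.$$

*Upper bound for EASPIR.* Consider a secure protocol. In each group, choose a server with the smallest answer dimension, and identify these servers with $V$. Let $J$ consist of server $0$ and $(w_j-1)/2$ other servers from each group $j$.

Then $\operatorname{maj}(SJ)=S$ for all $S\subset V$. By (7), Lemma 3 applies to $(\mathfrak A_0^*,\mathfrak B_0^*)$, and its size vector $\sigma$ lies in $\mathcal P$. The total download is at least $\frac12(w\cdot\sigma)\log\mathsf m$. Thus
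$$C_{\rm EASPIR}\le2/\lambda.\tag{10}$$

*Lower bound for CQSS.* We use the polynomial code of Cleve, Gottesman and Lo [14]. For odd $w$ and a prime $p\ge w$, it encodes a $p$-dimensional system into $w$ systems of dimension $p$. Every majority recovers the input, and the state of every minority is independent of the input.

The dealer runs Lemma 7 independently $2N$ times, so the secret has size $\mathsf m_0^{2N}$. For each $j\in V$, the $2N$ values of $\theta_j$ select a vector from a maximally entangled basis of two systems of dimension $\kappa_j^N$. Player $0$ receives one half of each such pair and all copies of $E_0$, for a total dimension of $\kappa_0^N$.

The other half of pair $j$ is distributed to group $j$ with the polynomial code. By Bertrand's postulate, a prime of size at most $2\max(w_j,\kappa_j^N)$ suffices.

Player $0$ and a majority of group $j$ together recover the values of $\theta_j$. A minority receives the output of a constant channel, and the half held by player $0$ is then maximally mixed whatever those values are. Lemma 7 therefore gives correctness and secrecy for all relevant sets containing player $0$. Secrecy for the other sets follows by discarding that player. Letting $N\to\infty$ yields
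$$C_{\rm CQSS}\ge\frac2{\gamma+w\cdot\sigma^0}.\tag{11}$$

Relations (9)–(11) give $C_{\rm EASPIR}<C_{\rm CQSS}$. The other two inequalities hold because CQ protocols are special EA protocols. ∎

### D. Proof of Theorem 3

Take $w$ and $\lambda$ from Lemma 6 with $\gamma=0$, and replace each $j\in V$ by $w_j$ clones. A set is qualified if the players it represents form a member of $\mathfrak A_0$, and forbidden if they form a member of $\mathfrak B_0$.

Copying the shares of Section VIII-A gives a CSS protocol of rate $1/(w\cdot\sigma^0)$. Corollary 1 and Remark 2 then give
$$C_{\rm CSPIR}>1/\lambda,\qquad C_{\rm EASPIR}>2/\lambda.$$

Now take any secure linear CSS protocol, and keep only a smallest clone of each player. This leaves a linear protocol for $(\mathfrak A_0,\mathfrak B_0)$. Let $\sigma_j$ be the length of share $j$ divided by the length of the secret.

Let $\mathcal C$ be the linear code of all possible pairs $(m,y)$ of a secret and shares, and put
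$$N_S(\mathcal C)=\{m:(m,y)\in\mathcal C\text{ for some }y\text{ with }y_S=0\}.$$
A set $S$ recovers the secret exactly when this space is zero, and learns nothing exactly when it is the whole secret space. The duality between shortening and puncturing gives $N_{V\setminus S}(\mathcal C^\perp)=N_S(\mathcal C)^\perp$. Hence $\mathcal C^\perp$ defines a CSS protocol for $(\mathfrak A_0^*,\mathfrak B_0^*)$ with the same sizes.

Remark 2 and Lemma 3, with $J=\emptyset$, now show that $\sigma\in\mathcal P$. By (9), the original linear CSS protocol has rate at most $1/\lambda$. Proposition 1 transfers this bound to linear CSPIR.

Finally, by Proposition 1 and Theorem 2, a linear EASPIR protocol of rate $R$ yields a linear CSS protocol of rate $R/2$. Therefore $R\le2/\lambda$. ∎

## IX. Conclusion

Classical SS and SPIR admit exactly the same share and answer sizes for every access structure. The quantum correspondence of [1] for classical secrets extends to arbitrary encoders and, more generally, to locally generated protocols. These protocols attain the capacity for all thresholds. For general access structures, however, classical queries impose an entropy inequality that quantum SS can violate, and the two quantum capacities can differ.

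The group sizes in Theorems 3 and 5 come from a separating hyperplane, and we have not computed them or the resulting gaps. We do not know whether $C_{\rm CQSS}/C_{\rm EASPIR}$ is unbounded, or whether the conversion of Theorem 1 can always use short queries.

## Appendix: Proof of Lemma 4

Choose distinct $\alpha_1,\dots,\alpha_6\in\mathbb F_8$, and define
$$\mathcal Y=\Big\{y\in\mathbb F_8^6:\sum_ly_l=0\Big\},\qquad\mathcal Y_0=\Big\{y\in\mathcal Y:\sum_l\alpha_ly_l=0\Big\}.$$
These spaces have dimensions $5$ and $4$. For $i\ne j$, the unit vectors $e_i,e_j$ satisfy
$$\mathcal Y=\mathcal Y_0\oplus\mathbb F_8(e_i+e_j).\tag{12}$$

Choose independently and uniformly $y\in\mathcal Y$, $s\in\mathcal Y_0$, and an ordered partition $(P,\{i\},\{j\},R)$ of $[6]$ with $|P|=|R|=2$. Let $\operatorname{tr}:\mathbb F_8\to\mathbb F_2$ act coordinatewise, and let $\mathbf 1_S\in\mathbb F_2^6$ be the indicator of $S$. Set
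$$a=P\cup\{i\},\quad b=\mathbf 1_{P\cup\{j\}}+\operatorname{tr}y,\quad c=(P,y_P),\quad d=(R,y_R),\quad z=y+s.$$
The variable $s$ is independent of $(a,b,c,d,y)$, and the pairs $(z,s)$ and $(y,s)$ determine each other.

*Proof of (B1).* Coordinate permutations and translations of $y$ generate a group that acts transitively on the pairs consisting of a partition and $y$. This action induces an action on the values of each of $a,b,c,d,y$. Every tuple of these five variables is therefore uniform on its support. Adjoining the independent uniform variable $s$ preserves this property. Also, $z$ is uniform on $\mathcal Y$.

*Proof of (B2).* The pair $(c,d)$ determines the set $\{i,j\}$, and determines $y$ modulo $\mathbb F_8(e_i+e_j)$. By (12), adding $z$ determines $s$. Moreover, $H(z)=5\log8$, $H(s)=4\log8$ and $H(z|cds)=\log8$.

*Proof of (B3).* In $\Delta$, we may replace $z$ by $y$ and omit $s$. Given $y$, the variables $a,b,c,d$ are equivalent to $P\cup\{i\}$, $P\cup\{j\}$, $P$ and $R$, respectively.

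Given also $P$, or given also $R$, the pair $(a,b)$ is equivalent to a uniform ordered pair of distinct elements of a four-element set. Thus
$$I(a;b|cy)=I(a;b|dy)=\log\tfrac{16}{12}.$$
The triple $(a,b,y)$ determines the partition, so $I(c;d|aby)=0$. Given $(c,d,y)$, each of $a$ and $b$ specifies the order of $i$ and $j$, so $I(a;b|cdy)=\log2$.

Finally, condition on $(c,d)$ alone, and let $l=\min(i,j)$. The remaining randomness consists of the uniform bit $\beta$ indicating whether $i=l$, and the independent uniform symbol $y_l$. The variables $a$, $y$ and $b$ are then equivalent to $\beta$, $y_l$ and $\beta+\operatorname{tr}y_l$, respectively. These are pairwise independent, so the last three terms of $\Delta$ vanish. Hence
$$\Delta=2\log\tfrac43-\log2=\log\tfrac89.\qquad∎$$
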